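# Cooperative Cuts without Terminals: A Square-Root Exponent for Integer Submodular Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the global minimum cut of an undirected graph on $n$ nodes whose cost is a nondecreasing, integer-valued submodular function of the cut edges, given by a value oracle. If the optimum is $k$, exhaustive search takes time $n^{O(k)}$. When two prescribed terminals must be separated, a linear exponent is unavoidable. We show that it can be avoided without terminals: a deterministic algorithm finds a minimum cut in time $(k+1)^{O(k^{3/2})}n^{O(1+\sqrt k)}$. A randomized algorithm finds a cut of cost at most $k(k+1)$ in expected time $(k+1)^{O(k^2)}n^{O(1)}$. Both results hold for all undirected graphs and all such costs, including arbitrary matroid ranks. The known lower bound on the exponent for exact minimization is logarithmic in $k$, and we do not close this gap.

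## 1. Introduction

Jegelka & Bilmes (2011a;b) introduced energies of the form
$$E_f(x)=f(\delta(X(x))).$$
Here $X(x)$ is the set of nodes labeled one, $\delta(X)$ is its cut, and $f$ is a submodular function on *edges*. If two nodes $s,t$ are clamped to different labels, a most probable labeling is a minimum *cooperative* $(s,t)$-cut. They proved that polynomially many queries cannot approximate it within $o(\sqrt{m/\log m})$ on graphs with $m$ edges.

Their hard instance relies on the terminals. It consists of parallel paths, and two edges of a single path already disconnect it. In their experiments, Jegelka & Bilmes (2011b) also consider the *global* minimum cut, which they compute through a sequence of $(s,t)$-cuts. This reduction passes through a provably hard problem. We ask whether the global problem is easier.

The answer is known to be yes in two special cases.

- **Label costs.** If $f$ counts distinct edge labels, the problem is called hedge connectivity. It has an approximation scheme and a quasi-polynomial exact algorithm (Ghaffari et al., 2017), and it is fixed-parameter tractable in the optimum $k$ (Fomin et al., 2025). These algorithms contract all edges of one label at once, a step that a general submodular cost does not provide.
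- **Planar graphs.** Here minimal cuts are cycles of the dual graph. Fomin et al. (2023) use this to solve the problem in time $m^{O(\log k)}$ for any nondecreasing integer submodular cost, and they show that this exponent is optimal.

Random contraction has also been extended to polymatroids (Chandrasekaran et al., 2026). There, the polymatroid determines which sets are cuts, and the cost remains additive.

When both the graph and the cost are arbitrary, even if the cost is a matroid rank, we know of no earlier exact algorithm with exponent $o(k)$. Nor do we know of a fixed-parameter algorithm whose approximation factor depends only on $k$. We give both.

### 1.1. The global cut model

Let $G=(V,E)$ be an undirected graph with $n\ge2$ nodes and $m$ edges. Parallel edges are always cut together, so we merge them and assume that $G$ is simple.

**Definition 1** (Global cooperative cut). *Let $f:2^E\to\mathbb Z_+$ be nondecreasing and submodular with $f(\emptyset)=0$. A cut is a set $\delta(X)$ with $\emptyset\ne X\subsetneq V$. The task is to find a cut of minimum cost. We denote this cost by $k$.*

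Equivalently, we seek the most probable nonconstant labeling. These assumptions on $G$ and $f$ hold throughout. We access $f$ through a value oracle, and $k$ is not given.

The *closure* of an edge set $A$ is $\mathrm{cl}(A)=\{e: f(A\cup\{e\})=f(A)\}$.

**Theorem 1.** *Given an integer $d\ge0$, a deterministic algorithm finds a minimum cut, and a list of sets that includes the closure of every cut of cost at most $k+d$, in time*
$$(k+1)^{O(k^{3/2})}\,n^{O(1+\sqrt k+d)}.$$
*If the minimum cooperative $(s,t)$-cut has cost $k+d$, it can be found within the same bound.*

Thus, even with terminals, the exponent is linear only in the excess over the global optimum. Section 3 shows that this linear dependence is necessary.

**Theorem 2.** *For every $\alpha\in[1,\infty]$, a randomized algorithm always returns a cut of cost at most $\min\{\alpha,k+1\}\cdot k$, in expected time*
$$(k+1)^{O(k^2)}\,n^{O(1+\sqrt{k/\alpha})}.$$

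### 1.2. Preliminaries and notation

The function $f$ is subadditive. By submodularity, $f(\mathrm{cl}(A))=f(A)$, and $\mathrm{cl}$ is monotone and idempotent. A set is *closed* if it equals its closure. Adding a new edge to a closed set raises its cost by at least one. Hence a closed set of cost $r$ is the closure of at most $r$ edges, which gives the exhaustive $n^{O(k)}$ algorithm.

For $Y\subseteq E$, the function $f_Y(A)=f(A\cup Y)-f(Y)$ again satisfies Definition 1. Its closure operator is $A\mapsto\mathrm{cl}(A\cup Y)$. For $z\in\mathbb R^E$ we write $z(A)=\sum_{e\in A}z(e)$.

We use two classical facts.

- The greedy hitting set for a family of $N\ge1$ sets has size at most $1+\ln N$ times the fractional optimum (Lovász, 1975).
- Two decreasing events in independent Bernoulli variables are nonnegatively correlated (Harris, 1960).

## 2. Algorithms

Both theorems follow from a dichotomy. Either we can guess an expensive part of *every* cut from a short list, or the graph has a cheap cut.

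**Theorem 3.** *Given integers $j,c\ge1$, a deterministic algorithm with running time $(2jc)^{O(jc)}n^{O(1+j/c)}$ does one of the following.*

*(a) It returns a list $\mathcal L$ of at most $(2jc)^{O(jc)}n^{3+4j/c}$ closed sets, each of cost at least $j$, such that the closure of every cut contains a member of $\mathcal L$.*

*(b) It correctly reports that some cut has cost at most $10c(j-1)$. A randomized procedure then finds such a cut within the same bound on expected time.*

For $j=c$, the exponent of $n$ in (a) is seven, however large $j$ is. Guessing $j$ edges directly would take $m^j$ attempts.

The algorithm maintains, for each pair of nodes, a case distinction over the cuts that separate the pair. It refines the cases as long as this needs few branches. If cheap cases survive, we show that they behave locally like hyperplanes in a space of dimension $c$. A random arrangement of them then has a cell with only $O(c)$ faces, and the boundary of that cell is a cheap cut.

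We fix the parameters
$$L=\lceil\log_2 n\rceil,\qquad M=\lceil n^{1/c}\rceil,\qquad K=21L+85,$$
$$R_0=K^{c+1}LM^3,\qquad W=8MR_0 .$$
Note that $M\ge2$ and $M^c\ge n$.

### 2.1. Refining the cases

We keep a list $\mathcal L$ of closed sets of cost at least $j$. For each unordered pair of distinct nodes $u,v$, we also keep a family $\mathcal Y_{uv}$ of closed sets of cost less than $j$. To *file* a closed set under $uv$ means to put it in $\mathcal Y_{uv}$ or in $\mathcal L$, according to its cost.

For $Z\subseteq E$, define the fractional hitting number
$$\tau_Z(u,v)=\min\{z(E):\ z\ge0,\ z(Z)=0,\ z(T)\ge1\text{ for all }T\in\mathcal Y_{uv}\}.\tag{1}$$
It is zero if $\mathcal Y_{uv}$ is empty. It is infinite exactly when some member of $\mathcal Y_{uv}$ is contained in $Z$.

Let $D_Z$ be the shortest-path distance in the complete graph on $V$ with lengths $\tau_Z$. This is a pseudometric with values in $[0,\infty]$, and it is nondecreasing in $Z$.

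**Algorithm 1** (Case refinement)

1. For each pair $u,v$, file $\mathrm{cl}(\{uv\})$ under $uv$ if $uv\in E$, and file $\mathrm{cl}(\emptyset)$ otherwise.
2. While some $T\in\mathcal Y_{uv}$ satisfies $D_T(u,v)\le W$:
   - Take a shortest path $u=v_0,\dots,v_r=v$ for the lengths $\tau_T$.
   - For each $i$, greedily choose a set $Q_i\subseteq E\setminus T$ that meets every member of $\mathcal Y_{v_{i-1}v_i}$.
   - Remove $T$ from $\mathcal Y_{uv}$. For every $e\in\bigcup_iQ_i$, file $\mathrm{cl}(T\cup\{e\})$ under $uv$.

**Lemma 4.** *Algorithm 1 maintains the following invariants.*

*(i) If $X$ separates $u$ from $v$, then $\mathrm{cl}(\delta(X))$ contains a member of $\mathcal Y_{uv}\cup\mathcal L$.*

*(ii) For every $Z$ and every edge $uv\in E\setminus Z$, we have $D_Z(u,v)\le1$.*

*It files at most $(2jc)^{O(jc)}n^{3+4j/c}$ sets and runs in time polynomial in this bound.*

*Proof.* Invariant (i) holds initially. Consider an iteration that removes $T$ from $\mathcal Y_{uv}$. Let $X$ separate $u$ from $v$, and suppose that $\mathrm{cl}(\delta(X))$ contains $T$ but no member of $\mathcal L$. The set $X$ also separates some pair $v_{i-1},v_i$. By (i), $\mathrm{cl}(\delta(X))$ contains a member of $\mathcal Y_{v_{i-1}v_i}$, and hence an edge $e\in Q_i$. It therefore contains the newly filed set $\mathrm{cl}(T\cup\{e\})$.

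If $uv\in E$, every member of $\mathcal Y_{uv}$ contains $uv$. The indicator vector of that edge is feasible in (1) whenever $uv\notin Z$. This proves (ii).

There are at most $n^{2j}$ closed sets of cost less than $j$. The greedy bound thus gives
$$\Big|\bigcup_iQ_i\Big|\le(1+2j\ln n)W\le\Delta:=3jLW.$$
Each filed set costs more than the set it replaces. So the filings under one pair form a tree with depth at most $j$ and at most $\Delta$ children per node. In total there are at most $n^2\Delta^j$ filings.

We have $\Delta=24jL^2K^{c+1}M^4$, with $M\le2n^{1/c}$ and $K\le106L$. Moreover, $L^a\le(3\ln n)^a\le(3a)^an$ for every integer $a\ge1$. Taking $a=(c+3)j$ gives the stated bound. Each iteration solves polynomially many linear programs and shortest-path problems. □

If all families $\mathcal Y_{uv}$ are empty at termination, invariant (i) gives outcome (a). Otherwise we report outcome (b), which we justify next.

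### 2.2. From surviving cases to a cheap cut

From now on the families are fixed at their final values. Their union $\mathcal Y$ is nonempty, and we call its members *walls*. Every wall costs at most $j-1$, and the termination condition says that
$$D_T(u,v)>W\qquad\text{for all }u,v\text{ and all }T\in\mathcal Y_{uv}.\tag{2}$$
We will cover a cut by at most $9c+1$ walls.

#### 2.2.1. A region of small dimension

Let $B_Z(x,R)=\{v:D_Z(x,v)\le R\}$.

**Lemma 5.** *We can find a union $Z$ of at least one and at most $c+1$ walls, a node $x$, and a radius $R=K\rho\le R_0$ with $\rho\ge LM^3$, such that $U=B_Z(x,R-\rho)$ has the following property. For every $T\in\mathcal Y\cup\{\emptyset\}$, any subset of $U$ whose pairwise $D_{Z\cup T}$-distances exceed $2\rho$ has fewer than $M$ nodes.*

*Proof.* Start with any wall as $Z$, any node as $x$, and $R=R_0$. Put $\rho=R/K$. Suppose that some $T\in\mathcal Y\cup\{\emptyset\}$ and $v\in B_Z(x,R-\rho)$ satisfy
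$$|B_{Z\cup T}(v,\rho)|\le|B_Z(x,R)|/M.$$
Then replace $(Z,x,R)$ by $(Z\cup T,v,\rho)$ and repeat. Balls are nonempty and $M^c\ge n$, so there are at most $c$ replacements. At the end, $\rho\ge R_0/K^{c+1}=LM^3$.

For a subset of $U$ as in the statement, the balls $B_{Z\cup T}(v,\rho)$ around its nodes are disjoint and lie in $B_Z(x,R)$. Each has more than $|B_Z(x,R)|/M$ nodes, so there are fewer than $M$ of them. □

Fix these $Z,x,R,\rho,U$. Let $H$ be the graph on $U$ formed by the edges of $E\setminus Z$ with both ends in $U$.

#### 2.2.2. Walls as separators

Condition (2) only says that a wall moves two nodes far apart. Within $U$, we can turn the wall into an actual separator.

For a wall $T$, join two nodes of $U$ whenever their $D_{Z\cup T}$-distance is at most $4\rho$. Let $\Pi_T$ be the partition of $U$ into the components of this auxiliary graph. Let $X_T$ be the set of edges of $H$ between different parts of $\Pi_T$.

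**Lemma 6.** *We have $X_T\subseteq T$. If $a,b\in U$ and $T\in\mathcal Y_{ab}$, then $\Pi_T$ separates $a$ from $b$.*

*Proof.* By Lemma 4(ii), an edge of $H$ outside $T$ has ends at $D_{Z\cup T}$-distance at most $1\le4\rho$. This proves the first claim.

Suppose that $a$ and $b$ lie in one part, and take a path between them in the auxiliary graph with the fewest edges. Its even-numbered nodes are pairwise nonadjacent. By Lemma 5 there are fewer than $M$ of them, so the path has fewer than $2M$ edges. Hence
$$D_T(a,b)\le D_{Z\cup T}(a,b)\le8M\rho\le W,$$
which contradicts (2). □

Next we weight the walls so that distant nodes are separated often, while each edge is used rarely.

**Lemma 7.** *We can compute weights $\nu:\mathcal Y\to\mathbb R_+$ of total at most $M^2/2$, supported on walls not contained in $Z$, such that:*

*(i) $\sum_{T\ni e}\nu(T)\le M^2/(32\rho)$ for every $e\notin Z$;*

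*(ii) if $u,v\in U$ and $D_Z(u,v)>20\rho$, then the walls $T$ for which $\Pi_T$ separates $u$ from $v$ have total weight at least $1/2$.*

*Proof.* Choose a maximal set $N\subseteq U$ with pairwise $D_Z$-distances greater than $2\rho$. Then $|N|<M$, and every node of $U$ is within distance $2\rho$ of $N$.

Consider $a,b\in N$ with $D_Z(a,b)\ge16\rho$. No $T\in\mathcal Y_{ab}$ is contained in $Z$, since otherwise $D_T(a,b)\le D_Z(a,b)\le2R\le W$. Therefore $16\rho\le\tau_Z(a,b)<\infty$. Normalizing an optimal dual solution of (1) gives a probability distribution $\pi_{ab}$ on $\mathcal Y_{ab}$ with
$$\Pr_{T\sim\pi_{ab}}(e\in T)\le\frac1{16\rho}\qquad\text{for all }e\notin Z.\tag{3}$$
Let $\nu$ be the sum of these distributions. There are fewer than $M^2/2$ of them, which proves (i) and the bound on the total.

For (ii), choose $a,b\in N$ within distance $2\rho$ of $u,v$, respectively. Then $D_Z(a,b)>16\rho$. Take a shortest $\tau_Z$-path from $u$ to $a$, with optimal vectors $z_1,\dots,z_r$ in (1) for its steps. Their sum $z$ satisfies $z(Z)=0$ and $z(E)\le2\rho$. For $T\sim\pi_{ab}$, inequality (3) gives $\mathbb E\,z(T)\le1/8$. Hence $z(T)\le1/2$ with probability at least $3/4$.

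In that event, set each $z_i$ to zero on $T$ and double it elsewhere. Each covering constraint in (1) loses at most $1/2$ before doubling, so the new vectors are feasible for $Z\cup T$. Thus $D_{Z\cup T}(u,a)\le4\rho$, and $u$ lies in the same part of $\Pi_T$ as $a$.

The same argument applies to $v$ and $b$. Both events hold with probability at least $1/2$, and then $\Pi_T$ separates $u$ from $v$ by Lemma 6. □

#### 2.2.3. Counting cells

For $\lambda\in[8L,8LM]$, form a random set $F$ of walls by including each wall $T$ independently with probability $\lambda\nu(T)$. Since $\rho\ge LM^3$, Lemma 7(i) gives
$$\sum_{T\ni e}\lambda\nu(T)\le\tfrac14\qquad\text{for all }e\notin Z.\tag{4}$$
Every wall in the support of $\nu$ contains such an edge, so these probabilities are valid.

The *cells* of $F$ are the components of $H$ after deleting $\bigcup_{T\in F}X_T$. Each cell lies within one part of every $\Pi_T$ with $T\in F$. By Lemma 7(ii), the probability that some cell has $D_Z$-diameter greater than $20\rho$ is at most
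$$\tfrac12n^2e^{-\lambda/2}\le\tfrac12n^2e^{-4L}\le\frac1{8n}.\tag{5}$$

Cells near the border of $U$ may have edges that leave $U$, so we discount them. Define
$$\omega(v)=2^{-D_Z(x,v)/(21\rho)},\qquad\omega(A)=\max_{v\in A}\omega(v),$$
and let $\Phi(F)$ be the sum of $\omega(A)$ over all cells $A$. Then $1\le\Phi(F)\le n$.

Call a set $A\subseteq U$ *inner* if its $D_Z$-diameter is at most $20\rho$ and $\omega(A)\ge1/(8n)$. This property does not depend on $F$. By (5), the cells that are not inner have expected total weight at most $1/8+1/8=1/4$.

Let $A$ be inner, and let an edge outside $Z$ join $A$ to a node $b\notin A$. Then $b$ is within distance $20\rho+1\le21\rho$ of the heaviest node of $A$. Consequently $D_Z(x,b)\le21\rho(L+4)=R-\rho$, and so
$$b\in U\qquad\text{and}\qquad\omega(b)\ge\omega(A)/2.\tag{6}$$
Also $A\ne V$: since $Z$ contains a wall, (2) gives two nodes at $D_Z$-distance greater than $W$.

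A set $I$ of walls *covers* $A$ if $\delta_H(A)\subseteq\bigcup_{T\in I}X_T$. Fix a total order on sets of walls in which smaller sets come first. For a cell $A$, let $I(A)$ be the first subset of $F$ that covers $A$. If the cell is inner, then (6) and Lemma 6 show that its cut in $G$ is contained in $Z\cup\bigcup_{T\in I(A)}T$. By subadditivity,
$$f(\delta(A))\le\big(c+1+|I(A)|\big)(j-1).\tag{7}$$

**Lemma 8.** *Let $\varphi(\lambda)=\mathbb E\,\Phi(F)$. Then*
$$\lambda\varphi'(\lambda)\ \ge\ \frac14\,\mathbb E\sum_{A\text{ inner cell}}\omega(A)\,|I(A)|.$$

*Proof.* The expectation is multilinear in the probabilities $\lambda\nu(T)$. Differentiating, as in Russo's formula (Russo, 1981), gives
$$\lambda\varphi'(\lambda)=\mathbb E\sum_{T\in F}\big(\Phi(F)-\Phi(F\setminus\{T\})\big).\tag{8}$$
Call $T\in F$ a *face* of a cell $A$ if some edge of $\delta_H(A)$ lies in $X_T$ and in no other $X_{T'}$ with $T'\in F$. Let $p(A)$ be the number of faces of $A$.

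Removing $T$ from $F$ merges the cells into groups. For a group with weights $\omega_1\ge\omega_2\ge\cdots$, the value of $\Phi$ drops by $\sigma=\sum_{i\ge2}\omega_i$. If the heaviest cell is inner and has $T$ as a face, then (6) gives $\omega_1\le2\omega_2\le2\sigma$. In every case, the inner cells of the group that have $T$ as a face weigh at most $3\sigma$ in total. With (8), this yields
$$\lambda\varphi'(\lambda)\ge\frac13\,\mathbb E\sum_{A\text{ inner cell}}\omega(A)\,p(A).\tag{9}$$

It remains to compare $p(A)$ with $|I(A)|$. Fix sets $A$ and $I$ for which the event
$$\mathcal E=\{A\text{ is a cell and }I(A)=I\}$$
has positive probability. Given $I\subseteq F$, the event $\mathcal E$ says that $A$ stays connected and that no cover preceding $I$ is contained in $F$. This is a decreasing event in $F\setminus I$.

The cover $I$ is minimal. So for each $T\in I$ we can fix an edge $e_T\in\delta_H(A)\cap X_T$ that lies in no other $X_{T'}$ with $T'\in I$. The event that no wall of $F\setminus I$ contains $e_T$ is decreasing, and by (4) it has probability at least $3/4$. By Harris's inequality, this bound also holds conditioned on $\mathcal E$. When this event occurs, $T$ is a face of $A$.

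Thus $\mathbb E[p(A)\mid\mathcal E]\ge\frac34|I|$. Summing over all inner $A$ and all $I$ in (9) proves the lemma. □

*Proof of Theorem 3.* Only outcome (b) remains. Let $q(\lambda)$ be the probability that some inner cell has $|I(A)|\le8c$. By (7), such a cell defines a cut of cost at most $(9c+1)(j-1)\le10c(j-1)$.

Suppose that $q(\lambda)\le1/(4n)$ on the whole interval $[8L,8LM]$. Then these cells have expected total weight at most $1/4$. The inner cells with $|I(A)|\ge8c+1$ therefore have expected total weight at least $\varphi-1/2\ge\varphi/2$. Lemma 8 gives
$$\lambda\varphi'(\lambda)\ge\big(c+\tfrac18\big)\varphi(\lambda).$$
Integrating, we obtain $\varphi(8LM)\ge M^{c+1/8}\varphi(8L)>n$, which is impossible. So $q(\lambda)>1/(4n)$ for some $\lambda$, and the required cut exists.

To find it, note that $|q'|\le\sum_T\nu(T)\le M^2/2$. A grid on the interval with spacing $1/(4nM^2)$ thus contains a point where $q\ge1/(8n)$. Sample $F$ at every grid point and evaluate $f(\delta(A))$ for all cells $A\ne V$. The expected number of repetitions until success is at most $8n$. All steps of Section 2.2 take time polynomial in $n$, $c$ and $|\mathcal Y|$. □

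### 2.3. Exact and approximate minimization

We now guess a member of the list, pay for it, and continue with the marginal cost function. This form of recursion is used by Fomin et al. (2023) for cycles.

**Lemma 9.** *Suppose that every cut costs at least an integer $\kappa\ge0$. In deterministic time $(\kappa+1)^{O(\kappa^{3/2})}n^{O(1+\sqrt\kappa)}$ we can compute a list $\mathcal L_\kappa$ of closed sets, each of cost at least $\kappa$, such that the closure of every cut contains one of them.*

*Proof.* We build a search tree of closed sets with root $\mathrm{cl}(\emptyset)$. A node $Y$ is a leaf if $f(Y)\ge\kappa$. Otherwise put $r=\kappa-f(Y)$, and let $j$ be the largest integer with $10j(j-1)<r$. Then
$$\sqrt{r/20}\le j\le1+\sqrt{r/10}.$$
Apply Theorem 3 to $f_Y$ with $c=j$. Every cut $C$ has $f_Y(C)\ge f(C)-f(Y)\ge r$, so outcome (b) is impossible. The members of the returned list become the children of $Y$.

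If $Y\subseteq\mathrm{cl}(C)$, then the closure of $C$ under $f_Y$ is $\mathrm{cl}(C)$, so it contains a child of $Y$. The leaves therefore form the desired list.

Each step either reaches a leaf or lowers $\sqrt r$ by at least $j/(2\sqrt r)>1/9$. The depth is thus at most $\lceil9\sqrt\kappa\,\rceil$. Each node has at most $(\kappa+1)^{O(\kappa)}n^7$ children, and the time bound follows. □

*Proof of Theorem 1.* For $\kappa=0,1,2,\dots$, compute $\mathcal L_\kappa$ and test whether deleting some member of cost $\kappa$ disconnects $G$. The test fails for $\kappa<k$.

For $\kappa=k$, let $C$ be a minimum cut. Some $Y\in\mathcal L_k$ is contained in $\mathrm{cl}(C)$. It is closed and has cost $k$, so $Y=\mathrm{cl}(C)$ and the test succeeds. Any set that passes the test contains a minimum cut. Lemma 9 is only invoked with $\kappa\le k$, as it requires.

Now let $C$ be a cut with $f(C)\le k+d$. Its closure contains some $Y\in\mathcal L_k$. Adding at most $d$ edges of $C$ to $Y$ gives a set with closure $\mathrm{cl}(C)$. So we list $\mathrm{cl}(Y\cup Q)$ for all $Y\in\mathcal L_k$ and all $Q\subseteq E$ with $|Q|\le d$.

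For the $(s,t)$ problem, increase $d$ until a listed set of cost at most $k+d$ separates $s$ from $t$. □

*Proof of Theorem 2.* If $\alpha<2$, use Theorem 1. If deleting $\mathrm{cl}(\emptyset)$ disconnects $G$, return a cut of cost zero. Otherwise, for $\kappa=1,2,\dots$, set
$$\alpha'=\min\{\alpha,\kappa+1\}\ge2,\qquad j=c=\big\lceil\sqrt{\alpha'\kappa/40}\,\big\rceil.$$
Build a search tree as in Lemma 9, but use these fixed parameters and expand exactly the nodes of cost at most $\kappa$. At the first node $Y$ with outcome (b), find the corresponding cut $C$ and stop. Since $j(j-1)\le2(j-1)^2$,
$$f(C)\le f(Y)+f_Y(C)\le\kappa+20(j-1)^2\le\kappa+\alpha'\kappa/2\le\alpha'\kappa.$$

We claim that the algorithm stops with $\kappa\le k$. Let $\kappa=k$, and let $C^*$ be a minimum cut. Every node contained in $\mathrm{cl}(C^*)$ has cost at most $k$, so it is expanded. Outcome (a) at such a node gives a more expensive child that is again contained in $\mathrm{cl}(C^*)$. This cannot continue indefinitely, so outcome (b) occurs. The approximation bound follows.

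The expanded nodes occupy at most $1+\kappa/j=O(1+\sqrt{\kappa/\alpha})$ levels. Each has at most $(2j)^{O(j^2)}n^7$ children, and $j\le\kappa$. This gives the running time. □

### 2.4. Discussion

The count in Section 2.2.3 is related to the analysis of label sampling by Ghaffari et al. (2017), where components with many incident labels merge quickly. Here no labels are given. The walls are produced by Algorithm 1, they may overlap, and they separate only locally. Lemmas 5–7 and the correlation step in Lemma 8 deal with these differences.

The results have two main limitations. First, integrality ensures that every new edge raises the cost by at least one, so we obtain no guarantee for arbitrary real-valued costs. Second, the exponent $\sqrt k$ balances the number of rounds against the cost of one round. We have no matching lower bound, and the logarithmic exponent for planar graphs may extend to all graphs.

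## 3. Hardness

The exponent in Theorem 1 must grow with $k$. Fomin et al. (2023, Theorem 2 and the discussion after Corollary 3) show that no algorithm finds a global minimum cooperative cut with $g(k)\,m^{o(\log k)}$ queries, for any computable $g$, even in planar multigraphs.

With terminals, the exponent must grow linearly. This follows from the construction of Jegelka & Bilmes (2011b, Theorem 7) with different parameters. We include the calculation for comparison.

**Proposition 10.** *For integers $1\le\beta<\ell$, there is an undirected graph with at most $2\ell^3$ nodes on which distinguishing an $(s,t)$-optimum of $\beta$ from one of $\ell$, with success probability $2/3$, requires at least $\ell^{\beta+1}/3$ queries. This holds for matroid rank costs whose global minimum cut costs at most two.*

*Proof.* Take $\ell$ internally disjoint $(s,t)$-paths with $2\ell^2$ edges each. Let $S$ contain one uniformly random edge from each path, chosen independently. Consider the matroid ranks
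$$h(A)=\min\{|A|,\ell\},$$
$$f_S(A)=\min\big\{|A\setminus S|+\min\{|A\cap S|,\beta\},\ \ell\big\}.$$
Their $(s,t)$-optima are $\ell$ and $\beta$. Under either cost, isolating an internal node costs at most two.

A query $A$ distinguishes the functions only if $|A\cap S|>\beta$ and $|A\setminus S|<\ell$, which forces $|A|<2\ell$. Any $\beta+1$ fixed edges all belong to $S$ with probability at most $(2\ell^2)^{-(\beta+1)}$. So a fixed query distinguishes the functions with probability at most $\ell^{-(\beta+1)}$. A union bound over the queries made on input $h$ proves the claim. □

For fixed $\beta$, this is $\Omega(n^{(\beta+1)/3})$ queries. Hence the linear dependence of the exponent on $d$ in Theorem 1 is necessary, and the fixed-parameter approximation of Theorem 2 has no counterpart for $(s,t)$-cuts.

## References

Chandrasekaran, K., Chekuri, C., and Zhu, W. A polymatroidal perspective on random contraction. arXiv:2609.04521, 2026.

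Fomin, F. V., Golovach, P. A., Korhonen, T., Lokshtanov, D., and Stamoulis, G. Shortest cycles with monotone submodular costs. In *SODA*, 2023. arXiv:2211.04797.

Fomin, F. V., Golovach, P. A., Korhonen, T., Lokshtanov, D., and Saurabh, S. Fixed-parameter tractability of hedge cut. In *SODA*, 2025.

Ghaffari, M., Karger, D. R., and Panigrahi, D. Random contractions and sampling for hypergraph and hedge connectivity. In *SODA*, 2017.

Harris, T. E. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56:13–20, 1960.

Jegelka, S. and Bilmes, J. Submodularity beyond submodular energies: coupling edges in graph cuts. In *CVPR*, 2011a.

Jegelka, S. and Bilmes, J. Approximation bounds for inference using cooperative cuts. In *ICML*, 2011b.

Lovász, L. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13:383–390, 1975.

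Russo, L. On the critical percolation probabilities. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 56:229–237, 1981.
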